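# Splitting Normal Mixtures by Extreme Kurtosis Projections: Sharp Thresholds for a Common Covariance and Affinely Independent Centers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clustering by extreme kurtosis cuts the data along a direction of maximum or minimum kurtosis and then repeats the operation. For mixtures of $k$ normal distributions with a common covariance matrix and affinely independent centers, Peña, Prieto and Rendón (2017) showed that the directions sending the centers to two points become stationary as the separation grows. We prove, for the same model and for the population kurtosis, a converse at finite separation. Let $\lambda_{\min}$ be the smallest nonzero Fisher eigenvalue, and leave aside the directions along which all centers coincide. If $\lambda_{\min}>2$, every local minimizer leaves a gap between two blocks of centers. If $\lambda_{\min}>1/2$, every local maximizer isolates a single center. In standard deviations of the projected centers, the gaps have positive lower bounds that depend only on $\lambda_{\min}$, and not on $k$, the dimension or the weights. Neither threshold can be lowered. We also correct the criterion, using third and fourth cumulants, so that at every separation its local minimizers are exactly the two-point directions. The correction is uniquely determined for all weights and has an explicit formula when all weights are below $1/2$.

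**Key words:** Projection pursuit; Mixture models; Fisher subspace; Cumulants.

## 1 Introduction

When a sample has many variables, its groups are often easier to find in a few projections than in the whole space. Projection pursuit (Friedman and Tukey, 1974) chooses these projections by optimizing an index, and the kurtosis coefficient is a convenient one because it is affine invariant. For two normal groups with a common covariance matrix, Peña and Prieto (2001) showed that an extreme kurtosis direction is Fisher's discriminant direction, except at the weights where the excess kurtosis vanishes. The sampling behavior of the two-group problem has been studied by Radojičić et al. (2021), Davis et al. (2021) and Grozavescu and Girolami (2026).

Less is known for several groups. Tyler et al. (2009), Peña et al. (2010) and Becquart et al. (2025) study the recovery of the Fisher subspace, but a direction in that subspace need not divide the groups. Brubaker and Vempala (2008) obtain separating hyperplanes by a different method, valid for samples and unequal covariances, when the overlap is polynomially small in the smallest weight and in $1/k$. The results of Czaplinski et al. (2022) and Wang (2023) on regular simplex tensors describe the stationary points and local extremes of the kurtosis when all weights and all nonzero Fisher eigenvalues are equal.

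The closest work is Peña, Prieto and Rendón (2017). For affinely independent centers, they consider directions that project the centers onto two points at distance $V$. Their Theorem 2 states that, under a growth condition, the gradient of the kurtosis at these directions tends to zero as $V\to\infty$. It is formulated for a class of criteria, of which the kurtosis is the member they verify. This does not show that these directions are close to extremes, nor that the extremes found by an algorithm split the mixture.

In this article we address both questions for the population distribution of the same model. First, we show that every local extreme that does not collapse all centers to one point splits the components with a gap independent of $k$. This holds above the sharp thresholds $\lambda_{\min}=2$ for minima and $\lambda_{\min}=1/2$ for maxima (Theorems 2 and 3). Second, we compute the gradient at a two-point direction exactly, and we give explicit conditions under which balanced splits and light single components yield true local extremes (Theorems 1 and 4). Third, we construct a corrected criterion whose local minimizers are exactly the two-point directions, with no separation condition (Theorems 5 and 6).

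Section 2 reduces the problem to the projected centers. Section 3 studies the extreme directions at finite separation, and Section 4 presents the corrected criterion. Section 5 gives the consequences for binary clustering, and Section 6 contains some final remarks.

## 2 Projected Kurtosis and the Discriminant Directions

Let
$$X\sim\alpha_1N(\mu_1,\Sigma)+\dots+\alpha_kN(\mu_k,\Sigma),\qquad X\in\mathbb R^p,$$
with $k\ge2$, all $\alpha_i>0$ and $\Sigma$ positive definite. Throughout the paper we assume:

**A1.** The vectors $\{\mu_i-\mu_k\}_{i=1}^{k-1}$ are linearly independent.

Write $X=\bar\mu+Y+Z$, where $Y$ equals $y_i=\mu_i-\bar\mu$ with probability $\alpha_i$, $\mathbb EY=0$, and $Z\sim N(0,\Sigma)$ is independent of $Y$. Let $B=\mathbb E\,YY^T$ and $S=B+\Sigma$. The *Fisher eigenvalues* are the $k-1$ nonzero eigenvalues of $\Sigma^{-1}B$, and the *Fisher subspace* is $\mathcal F=\Sigma^{-1}\operatorname{range}(B)$. The geometry of the mixture will enter through
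$$\rho=\frac{1+1/\lambda_{\min}}{1+1/\lambda_{\max}},\qquad \varepsilon=\rho-1 .$$
Note that $\rho<1+1/\lambda_{\min}$ and $\rho\le\lambda_{\max}/\lambda_{\min}$.

We treat $u\in\mathbb R^k$ as a random variable, so that $\mathbb Eu=\sum_i\alpha_iu_i$, $\|u\|^2=\mathbb Eu^2$, and products are taken coordinatewise. Let $\mathcal U=\{u:\mathbb Eu=0\}$. By A1, the map $d\mapsto u_d=(d^Ty_i)_i$ is onto $\mathcal U$, with kernel $\ker B$. Each $d$ decomposes as $d_0+d_1$, with $d_0\in\mathcal F$ and $d_1\in\ker B$, and these two parts are orthogonal for both $S$ and $\Sigma$.

Define a quadratic form on $\mathcal U$ by $G(u_d)=d_0^TSd_0$. Its eigenvalues relative to $\|\cdot\|^2$ are the numbers $1+1/\lambda_j$, so its condition number is $\rho$. Since $Z$ has no fourth cumulant, the kurtosis $\kappa(d)$ of $d^TX$ satisfies
$$\kappa(d)-3=\frac{F(u_d)}{\big(G(u_d)+d_1^T\Sigma d_1\big)^2},\qquad F(u)=\mathbb Eu^4-3(\mathbb Eu^2)^2. \tag{1}$$

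We call $d$ *informative* if $Bd\neq0$, which is always the case when $\kappa(d)\ne3$. For such a direction let
$$m=u_d/\|u_d\|,\qquad \eta=F(m)\ge-2,\qquad H=G/G(m). \tag{2}$$
Thus $m$ contains the standardized projected centers. We write $H(\cdot,\cdot)$ for the bilinear form of $H$.

**Lemma 1**

(i) *A stationary point of $\kappa$ with $\kappa(d)\neq3$ belongs to $\mathcal F$.*

(ii) *If $d$ is an informative local minimizer (maximizer) of $\kappa$, then $m$ is a local minimizer (maximizer) of $F-\eta H^2$ on $\mathcal U$.*

(iii) *A local minimizer of $F/G^2$ with negative value, or a local maximizer with positive value, equals $u_d$ for an extreme $d\in\mathcal F$ of $\kappa$ of the same type.*

**Proof** For (i), differentiate (1) along $d_0+sd_1$ at $s=1$. For (ii), if $\eta\ne0$ we have $d\in\mathcal F$ and we restrict (1) to $\mathcal F$. If $\eta=0$, we use that $\kappa(d)-3$ has the sign of $F(u_d)$ and that $d\mapsto u_d$ is open. For (iii), a nonzero $d_1$ only moves (1) towards zero. □

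A direction $d$ is *binary* for a partition $(I_1,I_2)$ of the labels if $d^T(\mu_i-\mu_j)=V>0$ for all $i\in I_1$ and $j\in I_2$. These are the directions of Peña, Prieto and Rendón (2017). Let $\pi$ be the weight of $I_1$, and let $\nu_1,\nu_2$ be the means of the two blocks. For a binary direction, $\eta=1/(\pi(1-\pi))-6$.

**Theorem 1** *At every binary direction,*
$$\nabla\kappa(d)=\frac{4(\kappa(d)-3)}{d^TSd}\left(\frac{d^T\Sigma d}{V}(\nu_1-\nu_2)-\Sigma d\right). \tag{3}$$

**Proof** Let $z=d^TY$ and $b=\mathbb Ez^2$. As $z$ takes two values, $z^3$ is a constant plus $(\mathbb Ez^4/b)z$. The gradient of the numerator in (1) is therefore
$$4\mathbb E[z^3Y]-12b\,Bd=4F(u_d)\,Bd/b .$$
Hence $\nabla\kappa=4(\kappa-3)\big(Bd/b-Sd/d^TSd\big)$. Now substitute $S=B+\Sigma$, $Bd=\pi(1-\pi)V(\nu_1-\nu_2)$ and $b=\pi(1-\pi)V^2$. □

Fix $\Sigma$, the weights and the partition, with $\pi(1-\pi)\ne1/6$, and let $V\to\infty$ with $d^Td=1$. By (3), the gradient tends to zero if and only if $\nu_1-\nu_2=o(V^3)$. This contains the earlier theorem for the kurtosis, whose proof uses a bound $O(V^2)$ on the centers. At finite separation, (3) vanishes only if $\kappa(d)=3$ or $d$ is proportional to $\Sigma^{-1}(\nu_1-\nu_2)$. In general, then, the extremes of the kurtosis are not binary, and they have to be studied directly.

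## 3 Extreme Directions at Finite Separation

For an informative direction, let $\operatorname{gap}(d)$ be the largest difference between consecutive ordered values of $m_1,\dots,m_k$. An arbitrary direction may have a gap of order $1/k$. We will show that extreme directions have gaps of constant order.

The following lemma controls the effect of the unknown geometry. It is valid for every unit vector $m\in\mathcal U$.

**Lemma 2** *Let $w\in\mathcal U$ satisfy $\mathbb Emw=0$, and let $h=H(m,w)$. Then $H(w)\ge\|w\|^2/\rho$ and $|h|\le\varepsilon\|w\|/2$. Moreover,*
$$H(w)+2h^2\le\rho\|w\|^2\ \text{ if }\rho\le3,\qquad H(w)+5h^2\le\rho\|w\|^2\ \text{ if }\rho\le3/2. \tag{4}$$

**Proof** The eigenvalues of $H$ lie in $[a,\rho a]$, where $1/\rho\le a\le1$ because $H(m)=1$. This gives the first bound. Subtracting a multiple of the identity from $H$ does not change $h$, and subtracting $a(1+\rho)/2$ times the identity gives the second bound.

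The Cauchy–Schwarz inequality for the nonnegative forms $H-aI$ and $\rho aI-H$ gives
$$h^2\le(1-a)\,\varepsilon\|w\|^2,\qquad h^2\le\varepsilon\big(\rho a\|w\|^2-H(w)\big).$$
Adding $\rho$ times the first inequality to the second, we obtain
$$(\rho+1)h^2\le(\rho-1)\big(\rho\|w\|^2-H(w)\big).$$
This proves (4) for $\rho>1$. If $\rho=1$, then $H=I$ and $h=0$. □

For $v\in\mathcal U$ we use from now on the notation
$$t=\|v\|^2,\qquad c=\mathbb Emv,\qquad w=v-cm,\qquad h=H(m,w).$$
Expanding $F-\eta H^2$ along $m+sv$, Lemma 1(ii) shows that an informative local minimizer satisfies, for all $v\in\mathcal U$,
$$\mathbb Em^3v-3c=\eta H(m,v), \tag{5}$$
$$3\,\mathbb Em^2v^2\ \ge\ 3t+6c^2+\eta J(v), \tag{6}$$
where
$$J(v)=H(v)+2H(m,v)^2=3c^2+6ch+H(w)+2h^2\ge0 .$$
An informative local maximizer satisfies (5) and the reverse of (6).

### 3.1 Extreme directions split the mixture

We will test (6) on vectors built from two coordinates, a device familiar from independent component analysis (Delfosse and Loubaton, 1995).

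**Theorem 2** *Assume A1, and let $d$ be informative.*

(a) *If $\rho<3/2$ and $d$ is a local minimizer of $\kappa$, then at most one $m_i$ lies in $(-g,g)$, and*
$$\operatorname{gap}(d)\ge g:=\sqrt{(3-2\rho)/7}.$$
*In particular, if $\lambda_{\min}>2$, then $\operatorname{gap}(d)\ge\sqrt{(\lambda_{\min}-2)/(7\lambda_{\min})}$.*

(b) *If $\rho<3$ and $d$ is a local maximizer of $\kappa$, choose its sign so that $\max_im_i=\max_i|m_i|$. Then the largest $m_i$ exceeds all the others by at least $\sqrt3-\sqrt\rho$ if $\kappa(d)\ge3$, and by at least $1/(6\rho)$ if $\kappa(d)<3$. In particular, if $\lambda_{\min}>1/2$, it exceeds them by at least $\min\{\sqrt3-\sqrt{1+1/\lambda_{\min}},\,1/18\}$.*

**Proof** (a) By (4), and since $6ch-3h^2\le3c^2$,
$$J(v)\le3c^2+6ch-3h^2+\rho(t-c^2)\le\rho t+5c^2 .$$
As $\eta\ge-2$ and $J\ge0$, inequality (6) gives $3\mathbb Em^2v^2\ge(3-2\rho)t-4c^2$. By Jensen's inequality, $c^2\le\mathbb Em^2v^2$. Therefore
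$$\mathbb Em^2v^2\ge g^2\,\mathbb Ev^2\qquad\text{for all }v\in\mathcal U.$$
If two coordinates of $m$ were in $(-g,g)$, a nonzero $v\in\mathcal U$ supported on them would violate this inequality.

Changing sign if necessary, some $m_i$ is at least $1>g$, and some other coordinate is negative. One of the intervals $(-g,0)$ and $[0,g)$ contains no coordinate. The values on either side of that interval differ by at least $g$.

(b) Let $\theta=1+\eta\rho/3$ if $\eta\ge0$, and $\theta=1+\eta/(3\rho)$ if $\eta<0$. In both cases $\theta>0$. The reverse of (6) and Lemma 2 give
$$\mathbb E(m^2-\theta)v^2\le0\qquad\text{whenever }\mathbb Ev=\mathbb Emv=0. \tag{7}$$
Suppose that $m_i$ and $m_j$, with $i\ne j$, have the same sign and that both squares exceed $\theta$. Let $u_i=m_j/\alpha_i$, $u_j=-m_i/\alpha_j$, and let the other coordinates of $u$ be zero. Then $v=u-\mathbb Eu$ is admissible in (7). Using $\mathbb Eu=m_j-m_i$ and $\mathbb Em^2u=m_im_j(m_i-m_j)$, we find
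$$\mathbb E(m^2-\theta)v^2=\frac{(m_i^2-\theta)m_j^2}{\alpha_i}+\frac{(m_j^2-\theta)m_i^2}{\alpha_j}+(m_i-m_j)^2(2m_im_j+\theta+1)>0,$$
a contradiction. Hence at most one coordinate exceeds $\sqrt\theta$, and at most one is below $-\sqrt\theta$.

Let $M=\max_im_i$, so that $M^2\ge\mathbb Em^4=3+\eta\ge1$. It remains to bound $M-\sqrt\theta$ from below.

- If $\eta\ge0$, then $\theta\le\rho M^2/3$, and $M-\sqrt\theta\ge M(1-\sqrt{\rho/3})\ge\sqrt3-\sqrt\rho$.
- If $-1\le\eta<0$, then $M-\sqrt\theta\ge\sqrt2-1\ge1/(6\rho)$.
- If $\eta<-1$, then $M-\sqrt\theta\ge1-\sqrt{1-1/(3\rho)}\ge1/(6\rho)$. □

Since $\rho\le\lambda_{\max}/\lambda_{\min}$, the theorem also covers arbitrarily weak separation when the Fisher eigenvalues are comparable. The next result shows that, as $\rho\to1$, the two blocks contract to points uniformly in $k$, apart from one component.

**Proposition 1** *Let $\rho\le3/2$, and let $d$ be a local minimizer with $\kappa(d)<3$ or a local maximizer with $\kappa(d)>3$. There are a label $j$ and a vector $\bar m$, taking at most two values outside $j$, such that $\|m-\bar m\|^3\le18\varepsilon$.*

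**Proof** Given a partition of the labels, let $\bar m$ be the vector of weighted block averages of $m$, and let $v=m-\bar m$. Then $\|v\|\le1$, and $v$ is orthogonal to every function of $\bar m$. By (5) and Lemma 2,
$$\Big|\mathbb E\big[(m^2+m\bar m+\bar m^2-3-\eta)v^2\big]\Big|=\big|\mathbb E\big[(m^3-(3+\eta)m)v\big]\big|=|\eta h|\le\tfrac12|\eta|\varepsilon\|v\|. \tag{8}$$

Consider first a minimizer. For an arbitrary test vector in (6), Lemma 2 gives $6|ch|\le3\varepsilon t/2$ and $J\le3c^2+(\rho+3\varepsilon/2)t$. As $-2\le\eta<0$, the right side of (6) is at least $(3+\eta-5\varepsilon)t$. As in Theorem 2(a), it follows that $3m_i^2\ge3+\eta-5\varepsilon$ for all labels except at most one, $j$. Take $\{j\}$ as a block and divide the other labels by the sign of $m_i$. Outside $j$,
$$m^2+m\bar m+\bar m^2=v^2+3m\bar m\ge v^2+3+\eta-5\varepsilon .$$
Then (8) gives $\|v\|^4-5\varepsilon\|v\|^2\le\varepsilon\|v\|$, so that $\|v\|^3\le6\varepsilon$.

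For a maximizer, take as singletons the one or two labels with $m_i^2>\theta=1+\eta\rho/3$, and let $R$ be the remaining block. On $R$,
$$m^2+m\bar m+\bar m^2=\tfrac32(m^2+\bar m^2)-\tfrac12v^2\le3+\eta+\eta\varepsilon-\tfrac12v^2 .$$
Then (8) gives $\|v\|^3\le3\eta\varepsilon$, which suffices if $\eta\le6$. If $\eta>6$, then $\theta>3$, so $R$ has weight at least $2/3$ and $\bar m^2\le3/2$ on $R$. As $\theta\le1+\eta/2$, on $R$ we have
$$m^2+m\bar m+\bar m^2-3-\eta\le3/4-\eta/4\le-\eta/8 .$$
Now (8) gives $\|v\|^3\le\|v\|\le4\varepsilon$. □

The exceptional label cannot be removed. For $\rho=1$ and weights $(1/4,1/2,1/4)$, the vector $m=(-\sqrt2,0,\sqrt2)$ satisfies (5), and it satisfies (6) strictly for $v=(1,-1,1)$. It is therefore a local minimizer.

### 3.2 The thresholds are sharp

We will use the following expansion, valid whenever $\mathbb Em^3v=3c$:
$$F(m+v)=\eta+\mathbb E\big[v^2(6m^2+4mv+v^2)\big]-6t-3(2c+t)^2. \tag{9}$$

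**Theorem 3** *Let $\delta>0$.*

(a) *For every $\lambda_0\in(0,2)$ there is a mixture satisfying A1, with $\lambda_{\min}>\lambda_0$, whose kurtosis has a unique global minimizer $d$ up to scale, and $\operatorname{gap}(d)<\delta$.*

(b) *For every $\lambda_0\in(0,1/2)$ there is a mixture satisfying A1, with $\lambda_{\min}>\lambda_0$, whose kurtosis has a local maximizer $d$ with $\kappa(d)>3$ and $\operatorname{gap}(d)<\delta$.*

**Proof** Choose $r<1+1/\lambda_0$, with $r>3/2$ in (a) and $r>3$ in (b). Start from a standardized distribution on two points $x_-<0<x_+$, with excess kurtosis $\eta_0$. In (a) take $x_\pm=\pm1$, so that $\eta_0=-2$. In (b) give $x_+$ a weight so small that $x_+>|x_-|$ and $r\eta_0>3x_+^2$. This is possible because $\eta_0/x_+^2\to1$ as that weight tends to zero.

Add a fixed grid of at least one point between $x_-$ and $x_+$, with spacing below $\delta/2$ and total weight $\tau$, and standardize. This defines $k$, the weights and a unit vector $m\in\mathcal U$, whose gaps are below $\delta$ for small $\tau$. Let
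$$\eta=F(m),\qquad q=(m^3-\mathbb Em^3-3m)/\eta,\qquad \xi=\|q-m\|.$$
Then $\mathbb Eqm=1$. For a two-point distribution $q=m$, so $\xi\to0$ and $\eta\to\eta_0$ as $\tau\to0$. Define
$$H(u)=(\mathbb Equ)^2+r\|u-(\mathbb Equ)m\|^2 .$$
We have $H(m)=1$, and the extreme eigenvalues of $H$ tend to $1$ and $r$. Fix $\zeta>1$ with $\zeta r<1+1/\lambda_0$. For small $\tau$, the eigenvalues of $G=\zeta H$ lie in $(1,1+1/\lambda_0)$.

To realize $G$, take $p=k-1$ and an orthonormal basis of $\mathcal U$. Let $\mu_i$ collect the $i$th coordinates of the basis vectors, so that $B=I$. Let $\Sigma$ be the matrix of $G$ minus $I$. This mixture satisfies A1 and has $\lambda_{\min}>\lambda_0$.

Every element of $\mathcal U$ is a multiple of $m$ plus some $v$ with $\mathbb Eqv=0$. For such $v$ we have $\mathbb Em^3v=3c$, $c^2\le\xi^2t$ and $H(m+v)=1+rt$. By (9), the difference $D=F(m+v)-\eta H(m+v)^2$ equals
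$$D=\mathbb E\big[v^2(6m^2+4mv+v^2)\big]-6t-3(2c+t)^2-\eta(2rt+r^2t^2).$$

In (a), use $6m^2+4mv+v^2\ge0$ and $3(2c+t)^2\le48c^2+4t^2$ to obtain
$$D\ge(-2\eta r-6-48\xi^2)\,t+(-\eta r^2-4)\,t^2 .$$
For small $\tau$ both coefficients are positive, since $r>3/2$ and $\eta\to-2$. Also $F(v)-\eta H(v)^2\ge(-2-\eta r^2)t^2>0$ for $v\neq0$. Thus $F/H^2>\eta$ outside the line of $m$.

In (b), for a fixed small $\tau$,
$$D\le(6\max_im_i^2-2\eta r)\,t+O(t^{3/2}),$$
and the coefficient of $t$ is negative. Thus $m$ is a local maximizer, with $\eta>0$. □

In these examples $\rho$ can be taken arbitrarily close to $3/2$ and $3$, respectively. The thresholds on $\rho$ are therefore sharp as well. Sharpness refers to bounds that are uniform in $k$ and in the weights.

### 3.3 Splits that correspond to extreme directions

Not every binary direction is near an extreme. With equal weights and $\rho=1$, a split whose smaller block has at least two and fewer than $k/3$ components is a saddle point (Wang, 2023, Lemma 4). For balanced splits and light single components we have the following result, where $\alpha_{\min}=\min_i\alpha_i$.

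**Theorem 4** *Assume A1. Let $m$ be the standardized two-valued vector of a partition $(I_1,I_2)$, and let $\eta=F(m)$.*

(a) *If $\omega=3\min(\pi,1-\pi)-1>0$ and $\varepsilon\le\omega^2\sqrt{\alpha_{\min}}/2$, then $\kappa$ has a local minimizer $d$ with $\|u_d-m\|\le\varepsilon/\omega$.*

(b) *If $I_1=\{i\}$, $\alpha_i<(3-\sqrt3)/6$ and $8\rho^3\varepsilon^2\le\eta\,\alpha_{\min}$, then $\kappa$ has a local maximizer $d$ with $\|u_d-m\|\le2\rho\varepsilon$.*

**Proof** Consider $v\in\mathcal U$ with $c=0$. Then $v$ is centered within each block, so $\mathbb Em^3v=0$ and (9) applies. Let $D=F(m+v)-\eta H(m+v)^2$. We have $\max_iv_i^2\le t/\alpha_{\min}$ and, by Lemma 2,
$$H(m+v)^2\ge1+4h+2H(v)\ge1-2\varepsilon\sqrt t+2t/\rho .$$

(a) Here $-2\le\eta<0$, $\max_im_i^2<2$, and
$$6\min_im_i^2-6-2\eta=\frac{2\omega}{\pi(1-\pi)}\ge8\omega .$$
Using $1/\rho\ge1-\varepsilon$, we obtain
$$D\ge\Big(8\omega-4\varepsilon-4\sqrt{2t/\alpha_{\min}}-3t\Big)t-4\varepsilon\sqrt t .$$
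Suppose that $\varepsilon>0$ and take $\sqrt t=\varepsilon/\omega$. As $\omega$ and $\alpha_{\min}$ are at most $1/2$,
$$D/t\ge\big(4-1/\sqrt2-2\sqrt2-3/16\big)\,\omega>0 .$$
Thus $F/G^2$ attains its minimum over the ball $\{m+v:\ c=0,\ \|v\|\le\varepsilon/\omega\}$ in the interior, with a negative value. Scale invariance and Lemma 1(iii) give the result. If $\varepsilon=0$, then $D>0$ for all small $v\neq0$, and $m$ itself is a local minimizer.

(b) Here $\eta>0$ and $v_i=0$. On $I_2$ we have $m^2<0.27$, so $6m^2+4mv+v^2\le10m^2+2v^2<6+2v^2$. For $v\ne0$ this gives
$$D<2t^2/\alpha_{\min}+2\eta\varepsilon\sqrt t-2\eta t/\rho .$$
At $\sqrt t=2\rho\varepsilon$, each of the first two terms is at most $\eta t/\rho$. Hence $D<0$, and we conclude as in (a). □

Since $\varepsilon<1/\lambda_{\min}$, these extremes approach the binary directions at the rate $1/\lambda_{\min}$.

## 4 Exact Projection Directions at Any Separation

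The thresholds above arise because the kurtosis is standardized by $S$ instead of $B$. We now obtain $B$ from cumulants that do not depend on $\Sigma$.

Using cumulants to standardize in the presence of normal noise is an idea from independent component analysis (Arora et al., 2012; Belkin et al., 2013). For mixtures, Agostini et al. (2021) prove generic identifiability results and give a closed form for $k=2$. Chen and Rademacher (2020) recover the parameters by decomposing the third cumulant, under a rank condition. What we add is a matrix equation valid for all parameters satisfying A1, and its solution by a matrix square root.

For a symmetric matrix $A$ and a vector $b$, define
$$T(A)=\mathbb E[(Y^TAY)Y],\qquad T^*(b)=\mathbb E[(b^TY)YY^T],$$
$$C(A)=\mathbb E[(Y^TAY)YY^T]-\operatorname{tr}(AB)B-2BAB .$$
The maps $T$ and $T^*$ are adjoint. All three are contractions of cumulants, so they do not change if $Y$ and $B$ are replaced by $X-\bar\mu$ and $S$. They are versions of the skewness vector and the kurtosis matrix of Móri et al. (1993).

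**Theorem 5** *Assume A1, and let $W$ be the span of all the vectors $T(A)$ and the columns of all the matrices $C(A)$.*

(a) *$B$ is the only positive semidefinite matrix with range $W$ that satisfies*
$$C(A)=T^*\big(B^+T(A)\big)-2BAB\qquad\text{for all symmetric }A, \tag{10}$$
*where $B^+$ is the Moore–Penrose inverse.*

(b) *If all $\alpha_i<1/2$, there is a positive definite $A$ with $T(A)=0$. For every such $A$,*
$$B=A^{-1/2}\Big(-\tfrac12A^{1/2}C(A)A^{1/2}\Big)^{1/2}A^{-1/2}. \tag{11}$$

**Proof** By A1, every centered function of $Y$ is linear. Hence $Y^TAY-\operatorname{tr}(AB)=b^TY$ for some $b\in\operatorname{range}(B)$. Multiplying by $Y$ and taking expectations gives $T(A)=Bb$. Multiplying by $YY^T$ then gives (10).

Let $e_i\in\mathbb R^k$ be the indicator of label $i$, and choose $d$ with $u_d=e_i-\alpha_i$. For any vector $b$,
$$d^TT^*(b)\,d=\alpha_i(1-2\alpha_i)\,b^Ty_i. \tag{12}$$
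Unless $k=2$ and the weights are equal, at most one weight is $1/2$, and (12) shows that $T^*(b)=0$ implies $Bb=0$. Then $T$ has the same range as $B$. In the remaining case $T=0$ and $C(A)=-2BAB$. In all cases $W=\operatorname{range}(B)$.

Let $B'$ be another solution. Restrict to $W$ and choose coordinates in which $B=I$ and $B'=\operatorname{diag}(\beta_j)$. Equating the two expressions for $\operatorname{tr}(AC(A))$ gives an identity between quadratic forms in $A$:
$$\sum_j(1/\beta_j-1)\,T(A)_j^2=2\sum_{j,l}(\beta_j\beta_l-1)A_{jl}^2. \tag{13}$$
Let $P$ of the $\beta_j$ be above one and $N$ be below one. The right side is positive definite on a subspace of dimension $P(P+1)/2$, while the left side has at most $N$ positive squares. Thus $P(P+1)/2\le N$, and in the same way $N(N+1)/2\le P$. It follows that $P=N\in\{0,1\}$.

Suppose that $P=N=1$, with $\beta_1>1>\beta_2$, and let $E_{jl}$ denote the matrix units. At $A=E_{11}$ the right side of (13) is positive, so $T(E_{11})_2=\mathbb EY_1^2Y_2\neq0$. The left side has rank at most two. The right side is diagonal, with nonzero coefficients at $A_{11}$ and $A_{22}$. Hence the rank is exactly two, and $E_{12}+E_{21}$ is in the kernel. The two functionals on the left are then independent, so both vanish on the kernel. This gives $T(E_{12}+E_{21})_1=2\mathbb EY_1^2Y_2=0$, a contradiction. Therefore $B'=B$.

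For (b), suppose that $\ker T$ contains no positive definite matrix. By the separating hyperplane theorem, some nonzero positive semidefinite matrix is orthogonal to $\ker T$, and so has the form $T^*(b)$. The numbers $b^Ty_i$ have mean zero and are not all zero, so one of them is negative. This contradicts (12). Finally, if $T(A)=0$, then (10) gives $(A^{1/2}BA^{1/2})^2=-\frac12A^{1/2}C(A)A^{1/2}$, which is (11). □

Finding $A$ in (b) is a semidefinite feasibility problem, and it does not require knowledge of $k$.

Let $c_3(d)$ and $c_4(d)$ be the third and fourth cumulants of $d^TX$. For informative $d$, we define the corrected criterion
$$\psi(d)=2+\frac{c_4(d)}{(d^TBd)^2}-\frac{c_3(d)^2}{(d^TBd)^3}.$$
By Theorem 5, it depends only on the third and fourth cumulants of $X$. It is the slack in Pearson's (1916) inequality between kurtosis and squared skewness, applied to the projected centers. Lindsay (1989) used the corresponding moment determinants for univariate mixtures.

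**Theorem 6** *Assume A1, with arbitrary weights and separation. The local minimizers of $\psi$ on the informative directions are exactly the binary directions of the $2^{k-1}-1$ partitions. All of them are global minimizers, with $\psi=0$. At every other stationary point the Hessian has a negative eigenvalue.*

**Proof** With $\gamma=\mathbb Em^3$,
$$\psi=\mathbb Em^4-\gamma^2-1=\mathbb E(m^2-\gamma m-1)^2 .$$
Thus $\psi\ge0$, with equality if and only if $m$ takes two values.

At a stationary point, Lagrange's condition for $\mathbb Em=0$ and $\mathbb Em^2=1$ says that $4m^3-6\gamma m^2$ is a linear combination of $1$ and $m$. So $m$ takes at most three values, and exactly three if $\psi>0$. In that case let $\pi_1,\pi_2,\pi_3$ be the weights of its level sets.

The unit vectors of $\mathcal U$ that are constant on these sets form a circle through $m$. On this circle $\psi$ is the determinant of the $3\times3$ moment matrix. If $x_1,x_2,x_3$ are the three values, the Vandermonde factorization of that matrix gives
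$$\psi=\pi_1\pi_2\pi_3\,\Delta^2,\qquad \Delta=(x_1-x_2)(x_2-x_3)(x_3-x_1).$$
As a function of the angle, $\Delta$ is a nonzero trigonometric polynomial of degree at most three, with six distinct zeros. Its derivative has at most six zeros counted with multiplicity, and by Rolle's theorem it has one in each of the six arcs between the zeros of $\Delta$. Each arc therefore contains exactly one stationary point, which is a nondegenerate maximum of $\Delta^2$. Hence $\psi$ has a negative second derivative along the circle at $m$. □

## 5 The Resulting Cluster Algorithm

The previous results justify the following population version of binary splitting.

1. Take a direction of maximum kurtosis if its value exceeds 3. Otherwise take a direction of minimum kurtosis if its value is below 3. If neither exists, stop.
2. Cut at the midpoint of the largest gap between the projected centers.
3. Apply steps 1 and 2 to the mixture formed by the components on each side.

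**Corollary 1** *Assume A1 and $\lambda_{\min}>2$. The procedure ends with single components, except for pairs whose relative weights have product $1/6$. At each cut, an observation from any component being divided falls on the wrong side with probability at most*
$$\Phi\Big(-\sqrt{(\lambda_{\min}-2)/28}\Big),$$
*where $\Phi$ is the standard normal distribution function.*

**Proof** We first check that the hypothesis passes to the mixture formed by a set $I$ of at least two components, with total weight $\pi$. Extend a centered vector on $I$ by zero to $u\in\mathcal U$. The direction $d\in\mathcal F$ with $u_d=u$ satisfies $d^T\Sigma d\le\|u\|^2/\lambda_{\min}$. Here $\|u\|^2$ is $\pi$ times the variance of $u$ within $I$. Projecting $d$ onto the Fisher subspace of the smaller mixture does not increase $d^T\Sigma d$. Hence its smallest Fisher eigenvalue is at least $\lambda_{\min}/\pi$.

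The procedure stops only if $F\equiv0$. Evaluating $F$ at $e_i-\alpha_i$, a stop with $k\ge2$ components requires $\alpha_i(1-\alpha_i)=1/6$ for all $i$. For $k\ge3$ this would force all weights to equal the irrational number $(3-\sqrt3)/6$, which is impossible.

The selected direction lies in the Fisher subspace by Lemma 1, so $d^T\Sigma d\le d^TBd/\lambda_{\min}$. By Theorem 2 its gap is at least $g_0=\sqrt{(\lambda_{\min}-2)/(7\lambda_{\min})}$, since for maxima $\sqrt3-\sqrt{3/2}>1/\sqrt7$. Every projected center is therefore at least $g_0\sqrt{\lambda_{\min}}/2$ within-group standard deviations from the cut. □

If step 1 uses any local minimizer of $\psi$ instead, the recursion reaches single components without a separation condition or exceptional weights. Each projection is then exactly a mixture of two normal distributions, which is the alternative tested by the BIC step of Peña, Prieto and Rendón (2017).

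## 6 Conclusions

For normal mixtures with a common covariance matrix and affinely independent centers, we have shown that the informative local extremes of the projected kurtosis split the components with gaps independent of their number. This holds for minima when $\lambda_{\min}>2$ and for maxima when $\lambda_{\min}>1/2$, and both constants are optimal. A criterion corrected with third and fourth cumulants has exactly the binary directions as its local minimizers, at every separation.

All these results concern population quantities. In particular, Corollary 1 uses the exact mixture at each step, and it does not account for estimation or for the truncation produced by earlier cuts. Finite-sample versions, and the case of affinely dependent centers, are not treated here.

## References

[1] Agostini, D., Améndola, C. and Ranestad, K. (2021). Moment identifiability of homoscedastic Gaussian mixtures. *Foundations of Computational Mathematics*, 21, 695–724.

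[2] Arora, S., Ge, R., Moitra, A. and Sachdeva, S. (2012). Provable ICA with unknown Gaussian noise, and implications for Gaussian mixtures and autoencoders. arXiv:1206.5349.

[3] Becquart, C., Archimbaud, A., Ruiz-Gazen, A., Prilć, L. and Nordhausen, K. (2025). Invariant coordinate selection and Fisher discriminant subspace beyond the case of two groups. arXiv:2409.17631.

[4] Belkin, M., Rademacher, L. and Voss, J. (2013). Blind signal separation in the presence of Gaussian noise. arXiv:1211.1716.

[5] Brubaker, S. C. and Vempala, S. (2008). Isotropic PCA and affine-invariant clustering. *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*.

[6] Chen, H. and Rademacher, L. (2020). Overcomplete order-3 tensor decomposition, blind deconvolution and Gaussian mixture models. arXiv:2007.08133.

[7] Czaplinski, A., Raasch, T. and Steinberg, J. (2022). Real eigenstructure of regular simplex tensors. arXiv:2203.01865.

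[8] Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

[9] Delfosse, N. and Loubaton, P. (1995). Adaptive blind separation of independent sources: a deflation approach. *Signal Processing*, 45, 59–83.

[10] Friedman, J. H. and Tukey, J. W. (1974). A projection pursuit algorithm for exploratory data analysis. *IEEE Transactions on Computers*, 23, 881–890.

[11] Grozavescu, R. D. and Girolami, M. (2026). Search dimension in unlabeled projection pursuit: a scaling law for subspace restriction. arXiv:2609.37917.

[12] Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *The Annals of Statistics*, 17, 722–740.

[13] Móri, T. F., Rohatgi, V. K. and Székely, G. J. (1993). On multivariate skewness and kurtosis. *Theory of Probability and its Applications*, 38, 547–551.

[14] Pearson, K. (1916). Mathematical contributions to the theory of evolution, XIX. *Philosophical Transactions of the Royal Society A*, 216, 429–457.

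[15] Peña, D. and Prieto, F. J. (2001). Cluster identification using projections. *Journal of the American Statistical Association*, 96, 1433–1445.

[16] Peña, D., Prieto, J. and Rendón, C. (2017). Clustering Big Data by extreme kurtosis projections. Working Paper 17-04, Statistics and Econometrics, Universidad Carlos III de Madrid.

[17] Peña, D., Prieto, F. J. and Viladomat, J. (2010). Eigenvectors of a kurtosis matrix as interesting directions to reveal cluster structure. *Journal of Multivariate Analysis*, 101, 1995–2007.

[18] Radojičić, U., Nordhausen, K. and Virta, J. (2021). Large-sample properties of unsupervised estimation of the linear discriminant using projection pursuit. *Electronic Journal of Statistics*, 15, 6677–6739.

[19] Tyler, D. E., Critchley, F., Dümbgen, L. and Oja, H. (2009). Invariant co-ordinate selection. *Journal of the Royal Statistical Society B*, 71, 549–592.

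[20] Wang, L. (2023). Locally optimal eigenvectors of regular simplex tensors. arXiv:2303.00274.
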